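\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\mv}[1]{\xrightarrow{\ \mathrm{#1}\ }}
\newcommand{\rd}{\mathrm{read}}
\newcommand{\cM}{\mathcal{M}}

\title{One-Pursuer Capture in a Polygonal Environment is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the turn-based lion and man game in a planar polygon with polygonal obstacles. A pursuer and then an evader choose their starting points. They alternate steps of length at most 1, with full information, and the pursuer wins if he reaches the evader in finite time. One pursuer always wins when there is no obstacle. Ames et al.\ settled the case of one obstacle and asked when one pursuer wins among several.

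We prove that this question is undecidable. There is a constant $h$ such that no algorithm recognizes the one-pursuer-win environments among those with rational vertices and exactly $h$ obstacles. These environments are not even recursively enumerable, so they have no characterization by finite, checkable decompositions. It follows that some polygonal environment is one-pursuer-win but admits no finite bound on the capture time. Our environments have features much smaller than the step length.
\end{abstract}

\section{Introduction}

A \emph{polygonal environment} $P$ is a closed simple polygon from which the interiors of finitely many polygonal obstacles have been removed. We write $d(x,y)$ for the length of a shortest $(x,y)$-path in $P$. In the \emph{lion and man game}, a pursuer $p$ chooses a starting point, and then an evader $e$ does the same. They move alternately, beginning with the pursuer, and each move has length at most 1. Both players always know both positions. The pursuer wins if he moves onto the evader, and the evader wins if this never happens. We call $P$ \emph{one-pursuer-win} if the pursuer has a winning strategy, and \emph{rational} if its vertices have rational coordinates.

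The game descends from Rado's problem of a lion and a man in a circular arena \cite{littlewood}. In the turn-based version, Isler, Kannan and Khanna \cite{ikk} proved that every simply connected polygon is one-pursuer-win. Bhadauria, Klein, Isler and Suri \cite{bkis} proved that three pursuers suffice in every polygonal environment, and that three are sometimes needed. Ames et al.\ \cite{leapfrog} took up the problem of telling which environments require one, two or three pursuers. They gave a sufficient condition for two, in the form of a nested decomposition. They also showed that with a single obstacle, one pursuer wins exactly when the convex hull of the obstacle has perimeter at most 2. Their first open question asks for conditions under which one pursuer wins when there are several obstacles.

The corresponding question for finite graphs has a classical answer. A graph is cop-win exactly when it can be reduced to a point by deleting dominated vertices \cite{nw,quilliot}, and this can be tested in polynomial time. Our main result is that polygonal environments admit no effective criterion at all.

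\begin{theorem}[Undecidability Theorem]\label{thm:main}
There are an integer $h$ and an algorithm with the following property. Given a Turing machine, the algorithm constructs a rational polygonal environment with exactly $h$ obstacles that is one-pursuer-win if and only if the machine does not halt on the empty tape.
\end{theorem}

The environments are nondegenerate: their boundary curves are pairwise disjoint simple polygons. They have very thin corridors, so the theorem does not address the model in which vertices must be at least one step apart.

\begin{corollary}\label{cor:re}
The least number of pursuers needed in a rational polygonal environment is not computable. The rational one-pursuer-win environments are not recursively enumerable.
\end{corollary}

Thus every sufficient condition for one pursuer that is witnessed by a finite, algorithmically checkable certificate misses some one-pursuer-win environments. The next consequence contrasts with the capture time bounds that accompany the strategies of \cite{ikk,bkis}.

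\begin{corollary}\label{cor:time}
There is a rational one-pursuer-win environment in which, for every $T$, the evader has a strategy that survives $T$ rounds.
\end{corollary}

Earlier hardness results concern richer settings. Computing the cop number of a finite graph is EXPTIME-complete, but only when the number of cops is unbounded \cite{kinnersley}. Reif and Tate \cite{rt} proved EXPTIME-hardness for a pursuit game between polyhedral bodies in three dimensions. Abel et al.\ \cite{escape} proved hardness of an escape game in three dimensions, or with many players. Ibragimov, Khoussainov and Pauly \cite{ikp} obtained undecidability for differential games in which the admissible controls are part of the instance. Unbounded capture times are known in abstract infinite cop-win graphs \cite{bgh,fi}. We are not aware of any earlier hardness result for recognizing one-pursuer-win polygons.

The proof uses the borderline case of the one-obstacle theorem of \cite{leapfrog}: cycles of length almost exactly 2. The evader stands on a straight wall, at a small signed distance $t$ from a marked point. To cut off his escape in both directions, the pursuer must stand at coordinate $t$ on a second path of the same length. Nearly antipodal to the pursuer, a few tiny regions remain at distance greater than 1. The evader must move into one of them, and its location determines a new value of $t$. Depending on the shapes involved, $|t|$ is multiplied by a constant or replaced by a multiple of $\sqrt{|t|}$. On a logarithmic scale these are the operations $n\mapsto n-1$ and $n\mapsto n/2$. They are enough for the pursuer to check a computation that the evader claims will halt.

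Section \ref{sec:networks} reduces the problem to networks of rooms and corridors. Section \ref{sec:scale} describes an undecidable game played with one real number, and Section \ref{sec:env} builds a network for it. Section \ref{sec:round} shows that a round of pursuit simulates a move of that game. Section \ref{sec:strategies} gives the strategies of the two players and proves the results above. Section \ref{sec:conc} lists open questions.

\section{Networks and projections}\label{sec:networks}

We say that a point $y$ \emph{covers} a point $x$ if $d(y,x)\le 1$. The evader must always move to a point that the pursuer does not cover. We often use the following observation: if the evader moves along a shortest path through a point $z$ with $d(p,z)\le d(e,z)$, then his destination is covered.

Our certificate for the evader is the usual one from cops and robbers \cite{nw}, a set without dominated points.

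\begin{lemma}\label{lem:stiff}
Let $A$ be a set of at least two points. Suppose that for every $x\in A$ and every point $y\ne x$ of the space, some $x'\in A$ satisfies $d(x,x')\le 1<d(y,x')$. Then the evader wins.
\end{lemma}

\begin{proof}
By hypothesis, no point covers all of $A$. The evader starts at an uncovered point of $A$. Whenever he is at $x$ and the pursuer moves to $y$, we have $y\neq x$, and he moves to $x'$.
\end{proof}

\begin{mydef}
A \emph{network} is a connected union of finitely many disjoint simple polygons, called \emph{rooms}, and disjoint polygonal arcs, called \emph{corridors}. A corridor meets the rooms only in its two ends. These ends are strictly convex vertices of rooms, called \emph{ports}. At each port, one of the two exterior angles between the corridor and the room exceeds $\pi$.
\end{mydef}

The game is played in a network using its shortest path metric. To pass to a polygonal environment, we use the projection and guarding method of \cite{bkis,leapfrog}.

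\begin{lemma}[Thickening Lemma]\label{lem:thick}
Let $G$ be a network with rational vertices whose corridors have length less than 1. One can construct a rational environment $P\supset G$, with one obstacle for each bounded face of $G$, such that a player who has a winning strategy in $G$ also has one in $P$.
\end{lemma}

\begin{proof}
At every bend of a corridor and at every port, there is an exterior angle greater than $\pi$. Attach a thin polygonal strip inside this angle. The strip runs along two thirds of each adjacent corridor segment and, at a port, along a very short piece of the wall of the room. It tapers to a point at both ends. Merge strips that overlap on the same side of a segment.

Every point of a corridor now has a strip along at least one side. If the strips are thin enough, their union with $G$ is an environment $P$ with disjoint boundary curves and one obstacle for each bounded face. Each merged strip $F$ is a simple polygon of intrinsic diameter less than 1. It meets $G$ in a boundary path $\Pi$ whose angles inside $F$ are all at least $\pi$, so $\Pi$ is a shortest path in $F$.

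Fix an end $u$ of $\Pi$, and send $x\in F$ to the point of $\Pi$ at distance $\min\{d_F(u,x),|\Pi|\}$ from $u$. Together with the identity on $G$, these maps define a retraction $\psi:P\to G$ that does not increase the length of any path. In particular, distances in $G$ and $P$ agree on $G$.

An evader who wins in $G$ plays against $\psi(p)$. After each of his moves, $d(p,e)\ge d(\psi(p),e)>1$.

A pursuer who wins in $G$ plays against $\psi(e)$ until $p=\psi(e)$. If this is not a capture, then both players lie in one strip $F$. Let the evader move to $e'$. If his shortest path meets $G$ in a point $z$, then $d(p,z)\le d(e,z)$. Otherwise $e'\in F$. In both cases $p$ covers $e'$.
\end{proof}

\section{The scale game}\label{sec:scale}

A \emph{queue machine} has a finite set $Q$ of states, a finite alphabet $\Sigma$, and a transition map $\delta:Q\times\Sigma\to Q\times\Sigma\times\Sigma$. In each step it removes the first symbol of its queue, changes state, and appends two symbols. Shorter outputs can be padded with a blank, which when read leaves the state unchanged and produces two blanks. Such machines simulate Turing machines in the standard way, by keeping the visited tape in the queue and rotating it once per step (see the treatment of Post machines in \cite{manna}).

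We may therefore fix, once and for all, a queue machine $\cM$ with the following property. Start it in state $q_0$ with queue $1^{m-1}\#$, and say that it \emph{halts on $m$} if it enters the state $q_{\rm halt}$. Then the set of $m$ on which it halts is complete for the recursively enumerable sets. Discarding finitely many inputs, we may assume that $m$ exceeds any constant we like.

A \emph{label} is the symbol $\Box$, a pair in $Q\times\Sigma$, or a triple in $Q\times\Sigma\times\Sigma$. Put $\rd(\Box)=1$ and $\rd(q,b)=\rd(q,b,b')=b$. Define labels $a_n$ for $n\ge m$ by
\[
a_m=\dots=a_{2m-2}=\Box,\qquad a_{2m-1}=(q_0,\#),
\]
and, for $i\ge m$, by the rules
\[
a_{2i}=\delta(q,\rd(a_i))\ \text{ if }a_{2i-1}=(q,b),\qquad
a_{2i+1}=(q,b')\ \text{ if }a_{2i}=(q,b,b').
\]
By induction, after $i-m$ steps the queue is $\rd(a_i)\cdots\rd(a_{2i-1})$ and the state is that of $a_{2i-1}$. So $\cM$ halts on $m$ exactly when some $a_n$ contains $q_{\rm halt}$.

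We turn this recurrence into a game of claims and challenges, as in the theory of alternation \cite{cks}. (That successor and doubling suffice to express computation goes back to \cite{robinson,er}.) Fix constants $\kappa>0$ and $C\geq 1$, and put
\[
\lambda=(40/9)^2>16,\qquad \tau(\xi)=\kappa\lambda^{-\xi},\qquad \eps=\tau(m-1).
\]
The real number $\tau(n)$ represents the index $n$. Note that $\lambda\tau(n)=\tau(n-1)$ and $\sqrt{\kappa\tau(n)}=\tau(n/2)$.

The \emph{scale game} has finitely many \emph{nodes}. Each node has one \emph{option}, except for \emph{choice nodes}, which have two. An option has a type and a set of successor nodes. A position is a pair $(v,t)$, where $v$ is a node and $|t|\le C\eps$. The pursuer selects an option at $v$. The evader then selects a position $(w,s)$, where $w$ is a successor and $s$ obeys the rule for that type:
\begin{center}
\begin{tabular}{ll}
flip: & $t\neq0$ and $|s+t|\le Ct^2$;\\
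stretch: & $t\neq 0$ and $|s+\frac{40}{9}t|\le Ct^2$;\\
root: & $t<0$, and either $s\le0$ or $\frac12\le s/\sqrt{\kappa|t|}\le2$;\\
reset: & no restriction.
\end{tabular}
\end{center}
Flips and stretches are called \emph{linear}. Some nodes are \emph{tests} and carry an integer range $[n_1,n_2]$. A move to a test must also satisfy $\tau(n_2+\frac15)\le -s\le\tau(n_1-\frac15)$. The pursuer wins if the evader has no move.

A move is \emph{exact} if $0<|t|,|s|\le\eps/16$ and, for the first three types, $s$ equals $-t$, $-\frac{40}9t$ or $\sqrt{\kappa|t|}$ respectively. An exact move to a test must have $s=-\tau(n)$ with $n_1\le n\le n_2$.

The nodes are as follows. There is a \emph{claim node} $[\alpha]$ for every label $\alpha$, and one more claim node $[*]$. The position $([\alpha],\tau(n))$ stands for the claim $a_n=\alpha$. The option at a claim node is a flip. Its successors are new nodes $j$, one for each \emph{reason} listed below, and each $j$ begins a chain of further new nodes. For use in Section \ref{sec:env}, every node has a \emph{level}. Claim nodes and the nodes $j$ have level 1, and $\langle k\rangle$ denotes a new node of level $k$.
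\begin{itemize}
\item[(R0)] The node $[*]$ has a reason for each $\alpha$ containing $q_{\rm halt}$, with chain $j\mv{flip}[\alpha]$.
\item[(R1)] The nodes $[\Box]$ and $[(q_0,\#)]$ each have a reason with chain $j\mv{reset}[*]$. Here $j$ is a test, with range $[m,2m-2]$ and $[2m-1,2m-1]$ respectively.
\item[(R2)] If $\alpha=(q,b')$, then $[\alpha]$ has a reason for each $\beta=(q,b,b')$, with chain
\[ j\mv{stretch}\langle1\rangle\mv{stretch}\langle1\rangle\mv{flip}[\beta].\]
\item[(R3)] If $\alpha$ is a triple, then $[\alpha]$ has a reason for each pair $\beta=(q,b)$ and label $\gamma$ with $\alpha=\delta(q,\rd(\gamma))$. Here $j$ is a choice node, whose first and second options begin the chains
\begin{align*}
&j\mv{flip}\langle5\rangle\mv{stretch}\langle3\rangle\mv{stretch}[\beta],\\
&j\mv{flip}\langle3\rangle\mv{flip}\langle0\rangle\mv{root}\langle0\rangle\mv{flip}\langle1\rangle\mv{flip}[\gamma].
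\end{align*}
\end{itemize}
Apart from the two test ranges, this system of nodes does not depend on $m$.

\begin{lemma}\label{lem:scale}
Let $m$ be sufficiently large in terms of $\kappa$ and $C$.
\begin{itemize}
\item[(a)] If $\cM$ halts on $m$, there is a nonempty set $\mathcal W$ of positions such that, from every position in $\mathcal W$, every option allows an exact move into $\mathcal W$.
\item[(b)] If $\cM$ does not halt on $m$, the pursuer wins the scale game from every position.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $a_{n^*}$ contain $q_{\rm halt}$. From $([*],\tau(n^*))$, exact moves lead to $([a_{n^*}],\tau(n^*))$. At $([a_n],\tau(n))$, the evader selects the reason that defines $a_n$. Exact moves then lead to $([a_{n-1}],\tau(n-1))$, to $([a_{n/2}],\tau(n/2))$, or through a test and back to $([*],\tau(n^*))$. All values have absolute value at most $\tau(m)<\eps/16$. Let $\mathcal W$ consist of the positions that arise.

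(b) A linear move reverses the sign of the value. Passing from one claim node to the next by (R2) or (R3) multiplies $|t|$ by at least 16, unless the evader answers a root with $s\le0$. Since $|t|\le C\eps$, this growth cannot continue forever. So if the pursuer always takes first options, then eventually the evader has no move or reaches $[*]$.

Suppose that the value is nonpositive at a claim node, or just after a root. The pursuer takes first options from then on. Every later value at a node $j$ is positive, so the evader cannot enter a test. Hence he never resets, and he loses. We may therefore assume that play has reached $([*],\tau(\xi))$ for some real $\xi$, and that these nonpositive values never occur.

The pursuer rounds $\xi$ to a nearest integer $n$. He maintains the invariant that at each subsequent claim node $[\alpha]$, the statement ``$n\ge m$ and $a_n=\alpha$'' is false. This holds after (R0), because $\cM$ does not halt. In (R2), the claim $a_{n-1}=\beta$ must be false, and he replaces $n$ by $n-1$. In (R3), if $a_{n-1}=\beta$ is false, he takes the first option and replaces $n$ by $n-1$. Otherwise $n$ is even, $n\ge2m$, and $a_{n/2}\ne\gamma$. He then takes the second option and replaces $n$ by $n/2$.

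At a claim node or a node $j$, write the current value as $\pm\tau(\xi)$. We claim that $|\xi-n|\le\frac34$. A linear move adds $O(|t|)$ to this error. Since $|t|$ grows geometrically from one claim to the next, these contributions total $O(\eps)<\frac18$. A root halves the error and then adds at most $\log_\lambda2<\frac14$, leaving at most $\frac38+\frac14=\frac58$. The initial error is at most $\frac12$, so the claim follows by induction.

If the evader could use a reason (R1), then $\xi$ would be within $\frac15$ of the test range. The integer $n$ would then lie in the range, contrary to the invariant. So he never resets again, and he loses.
\end{proof}

\section{The environment}\label{sec:env}

We fix a small rational $\mu>0$, then a much smaller rational $\rho>0$, and set $\kappa=2\rho/5$. Both are independent of $m$. Taking $m$ large makes $\eps$ as small as we need, and we put $\nu=\eps^3$. Constants in $O(\mu)$ and $O(\rho)$ depend only on $\cM$. Other implied constants may also depend on $\mu$ and $\rho$, but never on $m$. The word \emph{near} means within distance $O(\mu)$.

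Give each node $v$ of level $k$ a rational \emph{address} $\varphi_v$, independent of $m$, within $\rho$ of $\frac12-k\mu$. Choose the addresses so that two distinct nodes share an address exactly when they are successors of the same claim node, and so that $\varphi_v+\varphi_w=1$ for each root move $v\to w$. The successors of an option $o$ are then precisely the nodes with a certain address $\varphi_o$. (If $o$ has no successors, take an unused address of level 1.) From the levels, each option $o$ at $v$ satisfies
\begin{equation}\label{eq:levels}
\varphi_o-\varphi_v\le3\mu+O(\rho),\qquad\text{and}\qquad \varphi_o+\varphi_v\le1-\mu+O(\rho)\ \text{ unless $o$ is a root.}
\end{equation}

\subsection{Rooms}

Every node has a \emph{main room} and every option has a \emph{twin room}. Each of these has four ports $L,R,U,D$. We list coordinates in multiples of $\rho$. In all cases $L=(-1,0)$ and $R=(1,0)$, and the point $O=(0,0)$ is called the \emph{center}. Let $T(a,b)$ be the trapezoid with $U=(-a,b)$ and $D=(a,b)$.
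\begin{itemize}
\item A main room is $T(9,40)$, unless its node is the successor of a root. In that case it is the \emph{root room}: the pentagon $LRDUW$ with $D=(0,4)$, $U=(-1,1)$ and reflex vertex $W=(0,1)$.
\item The twin room of a first (or only) option is $T(9,40)$ for a flip or reset, $T(40,9)$ for a stretch, and $T(11,60)$ for a root.
\item The twin room of a second option is the parallelogram $LURD$ with $U=(-9,40)$ and $D=(9,-40)$.
\end{itemize}

From now on, coordinates $x=(s,z)$ in a room are actual lengths. For a port $V$ of a main room, let $f_V(x)=d(V,x)-d(V,O)$, with distances measured inside the room. Define $g_V(t)$ in the same way for the point $(t,0)$ of a twin room. Let $c=9/41$. Let $c'$ be $9/41$ for a flip or reset, $40/41$ for a stretch, and $11/61$ for a root. Then
\begin{equation}\label{eq:g}
g_U(t)=c't+O(t^2),\qquad g_D(t)=-c't+O(t^2),
\end{equation}
and in a trapezoidal main room
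\begin{equation}\label{eq:f}
f_U(x)=cs-\tfrac{40}{41}z+O(|x|^2),\qquad f_D(x)=-cs-\tfrac{40}{41}z+O(|x|^2).
\end{equation}
By strict convexity, the error terms in \eqref{eq:g} are positive for $t\ne0$, and those in \eqref{eq:f} are positive for $z=0$, $s\neq 0$. Close to the center of the root room,
\begin{equation}\label{eq:froot}
f_U(x)=\sqrt{s^2+(\rho-z)^2}-\rho,\qquad f_D(x)=\sqrt{s^2+(4\rho-z)^2}-4\rho,
\end{equation}
where the second formula requires $s\ge0$. In every main room, $z\geq 0$, $f_L=s+O(|x|^2)$ and $f_R=-s+O(|x|^2)$.

\begin{lemma}\label{lem:peak}
There is $c_0>0$ such that $E:=f_U+\min\{f_D,f_L,f_R\}$ satisfies $E(x)\le-c_0|x|$ throughout every main room.
\end{lemma}

\begin{proof}
It suffices to cut the room into convex pieces so that on each piece, one of the three sums $f_U+f_V$ is convex and is negative at all vertices other than $O$. We again list coordinates in multiples of $\rho$.

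Cut the trapezoid along $z=\frac14$, and cut the lower part along $s=0$. The new vertices are $(0,\frac14)$ and $(\pm\frac{21}{20},\frac14)$. Use $V=L$ on the lower left piece, $V=R$ on the lower right piece, and $V=D$ on the upper piece. At the relevant vertices, $|xU|+|xV|$ is below $41.8<42$ in the first two cases and below $81.6<82$ in the third.

In the root room, let $W'=(\frac34,1)$. Use $V=L$ on the triangle $OLW$, and $V=R$ on $ORW$ and $RW'W$. The sum there is $|xW|+|xV|-2$, which is below $-0.2$ at the vertices other than $O$. On the remaining triangle $UW'D$ use $V=D$. The sum is $|xU|+|xD|-6$, which is below $-1$ at the vertices.
\end{proof}

\subsection{Units}

All other rooms are \emph{junctions}, of diameter less than $\nu$. For the moment we regard them as points. There are two global junctions $N$ and $S$, joined by a corridor of length $0.5$. Every node $v$ has a \emph{unit} attached to $N$ and $S$, as in Figure \ref{fig:unit}. Different units have nothing else in common. A \emph{route} is a path that follows a sequence of corridors, visits no room twice, and crosses each room by a shortest path.

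\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.9,every node/.style={font=\footnotesize}]
\draw[very thick] (-4,0)--(-3,2)--(3,2)--(4,0)--(4,-1.8)--(1.3,-1.8)--(1,-.8)--(-1,-.8)--(-1.3,-1.8)--(-4,-1.8)--cycle;
\foreach \s in {-1,1}{
 \draw (4*\s,0)--(3*\s,-.8)--(\s,-.8);
 \draw (0,2)--(\s,3)--(6*\s,3)--(6*\s,0);
 \draw (0,-.8)--(.4*\s,-3.8)--(6*\s,-3.8)--(6*\s,0);
 \foreach \x in {1.8,2.65,3.5}{
  \draw ({(\x-.33)*\s},-1.8)--({\x*\s},-2.25)--({(\x+.33)*\s},-1.8);
  \draw ({\x*\s},-2.25)--({2.65*\s},-2.8);}
}
\draw (-2.65,-2.8)--(-5,-2.8)--(-6,0);
\draw[dashed] (-4,0)--(-3,.6)--(3,.6)--(4,0);
\draw[dashed] (-6,0)--(-3,2)--(0,.6)--(1,-.8)--(.8,-3.5)--(5.3,-3.5)--(6,0);
\foreach \x/\y in {-6/0,6/0,-4/0,4/0,-3/2,-1/-.8,1/-.8,-2.65/-2.8,2.65/-2.8}{\fill (\x,\y) circle (2.2pt);}
\node[draw,fill=white] at (0,2) {$X$};
\node[draw,fill=white] at (0,.6) {$Y'$};
\node[draw,fill=white] at (0,-.8) {$Y$};
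\node[left] at (-6,0) {$N$}; \node[right] at (6,0) {$S$};
\node[left] at (-4,0) {$Z_1$}; \node[right] at (4,0) {$Z_2$};
\node[above] at (-3,2) {$K$};
\node[above] at (-1,-.8) {$J_1$}; \node[above right] at (1,-.8) {$J_2$};
\node[below] at (-2.65,-2.8) {$H_1$}; \node[below] at (2.65,-2.8) {$H_2$};
\end{tikzpicture}
\caption{A unit, not to scale. The loop $\Lambda$ is bold. The room $Y'$, the junction $K$ and the dashed corridors occur only at choice nodes. Stacking the units between $N$ and $S$ gives a planar network.}
\label{fig:unit}
\end{figure}

\emph{Tracks.} Let $X$ be the center of the main room and $Y$ the center of the first twin room. Junctions $Z_1$ and $Z_2$ are joined by the two \emph{tracks} $Z_1XZ_2$ and $Z_1J_1YJ_2Z_2$. Each crosses its room from $L$ to $R$. The junctions $J_1,J_2$ are at distance $\mu$ from $Y$. In both rooms, a corridor joins $U$ to $N$ and another joins $D$ to $S$.

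At a choice node there is a third track $Z_1Y'Z_2$ through the second twin room, and a junction $K$ between $Z_1$ and $X$. The port $U$ of this twin room is joined to $K$, and $K$ is joined to $N$ by a corridor of length $0.1$. Its port $D$ is joined to $J_2$, and $J_2$ is joined to $S$ by a corridor of length $0.1-5\mu$. In this way, each center has a \emph{direct route} to $N$ through $U$, and one to $S$ through $D$.

\emph{Lengths.} Put $[s_-,s_+]=[-\tau(n_1-\frac18),-\tau(n_2+\frac18)]$ if $v$ is a test, and $[s_-,s_+]=[-\eps,\eps]$ otherwise. Put $\chi_o=\eps$ if $o$ is a reset, and $\chi_o=0$ otherwise. We require the following.
\begin{itemize}
\item[(N1)] The direct routes from $X$ to $N$ and $S$ have lengths $\varphi_v$ and $1.4-\varphi_v$. Those from the twin center of an option $o$ have lengths $1-\varphi_o+\chi_o$ and $\varphi_o-0.4+\chi_o$.
\item[(N2)] The \emph{side routes} from $X$ to $S$, which leave through $L$ and through $R$, have lengths $1.4-\varphi_v-(1+c)s_-$ and $1.4-\varphi_v+(1-c)s_+$. These routes are $XZ_1J_1YS$ and $XZ_2J_2YS$, except at a choice node, where they are $XKY'J_2S$ and $XZ_2J_2S$. Here the intermediate letters $Y,Y'$ stand for rooms.
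\item[(N3)] All centers of the unit have the same distance $\ell_i$ from $Z_i$ along their tracks.
\end{itemize}
Condition (N1) fixes the corridors at the ports $U$ and $D$. Except at choice nodes, (N2) then fixes $\ell_1,\ell_2=0.4+O(\mu)$. At a choice node we set $\ell_1=0.4+4\mu$, and (N1), (N2) give, up to $O(\rho)$,
\[
|KY'|=0.4+3\mu,\qquad |Y'J_2|=2\mu,\qquad |KX|=0.4+\mu,\qquad \ell_2=0.4+3.5\mu .
\]

\emph{Pipes.} For $i=1,2$, add a long path from $Z_i$ to $J_i$. Together with $Z_1XZ_2$ and $J_1YJ_2$, these paths form the \emph{loop} $\Lambda$. Choose their lengths so that $\Lambda$ has length 7 and $Y$ is opposite to $X$. Parametrize $\Lambda$ by arc length modulo 7, so that $\Lambda(t)=(t,0)$ in the main room.

On each half of the loop, the distance from $X$ along $\Lambda$ is called \emph{depth}. The points of depth $k=1,2,3$ are the \emph{stations}. Let $r_1=r_2=\frac12-\eps$ and $r_3=\frac12-2\mu$. Place junctions, called \emph{feet}, at depths $k\pm r_k$, and join them by a \emph{bypass} of length $2r_k+2\eps$. Join the midpoint of this bypass to a junction $H_i$ by a corridor of length $1-2r_k$. The long path, its three bypasses and their connections to $H_i$ form \emph{pipe $i$}. Finally, join $H_1$ to $N$ by a corridor of length $0.6$. The part of the unit outside its pipes is the \emph{core}.

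\subsection{Realization in the plane}

Replace each junction by a convex polygon of diameter less than $\nu$, with one vertex for each incident corridor. We can make its coordinates and all distances between its vertices rational. Indeed, use a scaled set of points $(\cos2\theta,\sin2\theta)$ with $\cos\theta$ and $\sin\theta$ rational. The port at which pipe $i$ leaves $Z_i$ is the \emph{gate} $Z_i^*$.

Round all corridor lengths to rationals within $\nu$. We then change them by $O(\nu)$, in the following order, to make four conditions exact.
\begin{itemize}
\item[(E1)] For a root move $v\to w$, the route from $X_v$ to $X_w$ formed by their direct routes to $N$ has length 1. Adjust the corridor at the port $U$ of the root room.
\item[(E2)] For an option $o$ and a successor $w$, the direct routes combine to give two routes from the twin center of $o$ to $X_w$, one through $N$ and one through $S$. Both have length $1+\chi_o$. If $o$ belongs to a claim node, adjust the corridors at the main room of $w$, which is a successor of no other option. Otherwise $o$ has just one successor, and we adjust the corridors at its twin room.
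\item[(E3)] All centers of a unit have the same distance $\ell_i$ from the gate $Z_i^*$ along their tracks. Adjust the twin tracks.
\item[(E4)] Every loop has length 7. Adjust one corridor in a pipe.
\end{itemize}
These routes cross rooms in segments of rational length, so the adjusted lengths are rational. All other prescribed lengths remain correct up to $O(\nu)$.

It remains to draw the network. The corridors of length about $2\eps$ form a forest on the junctions, and all other corridors are longer than $\mu/2$. Contract the junctions and this forest to points. The resulting plane configuration is independent of $m$. Draw it with rooms of the required shapes, and scale it so that the rooms have the required size. Its corridors then have length $O(\rho)<\mu/4$. Restore the junctions and the short corridors inside sufficiently small disks.

Directions with rational sine and cosine are dense. So we can arrange that all segments have rational endpoints and lengths, and that the angle condition holds at each port. Every corridor is now too short by a rational amount. Add this amount by inserting a small rectangular zigzag with sufficiently many teeth. (Corridors of prescribed length are also used in the lower bounds of \cite{bkis,lions}.)

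This gives a rational network $G_m$, computable from $m$. Its corridors are shorter than 1, and its number of faces is independent of $m$.

\subsection{Distances}

Contracting all features of size $O(\mu)$ changes distances by $O(\mu)$ and produces a metric graph, the \emph{coarse graph}. Up to parallel edges, each unit contributes the following.
\begin{center}
\begin{tabular}{c|cccccccc}
edge & $XN$ & $XS$ & $YN$ & $YS$ & $XZ_i$ & $YZ_i$ & $H_1N$ & $Z_1N$ (choice only)\\ \hline
length & 0.5 & 0.9 & 0.5 & 0.1 & 0.4 & 0.4 & 0.6 & 0.1
\end{tabular}
\end{center}
Pipe $i$ becomes a path from $Z_i$, at depth $0.4$, to $Y$, at depth $3.5$. Edges of length $0.5$, called \emph{spokes}, join $H_i$ to the points of depth $0.5,1.5,2.5,3.5$. Recall also the edge $NS$ of length $0.5$. The following facts can be read from these lengths.
\begin{itemize}
\item[(F1)] Every point of a core is within $0.9$ of its own $Y$ and within $0.95$ of $S$.
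\item[(F2)] Every point on a core edge not incident with $X$ is within $0.85$ of $S$.
\end{itemize}

\begin{lemma}\label{lem:routes}
Every route from a center to $N$ or $S$, other than the direct and side routes, is at least $\mu/2$ longer than the direct one. The shortest paths between the two gates of a unit are exactly its tracks.
\end{lemma}

\begin{proof}
The coarse graph settles all cases except for routes inside a choice unit. For these, the table compares the intended length with the best competitor, up to $O(\rho)$.
\begin{center}
\begin{tabular}{c|c|l}
ends & intended & best competitor\\ \hline
$X,N$ & $0.5-\mu$ & $0.5+\mu$ via $K$\\
$X,S$ & $0.9+\mu$ & $0.9+2\mu$ via $J_2,Y$\\
$Y,N$ & $0.5+5\mu$ & $0.5+6\mu$ via $J_2,Y',K$\\
$Y,S$ & $0.1-5\mu$ & $0.1-4\mu$ via $J_2$\\
$Y',N$ & $0.5+3\mu$ & $0.5+7\mu$ via $Z_1,K$\\
$Y',S$ & $0.1-3\mu$ & $0.1-2\mu$ via $J_2,Y$\\
$Z_1,Z_2$ & $0.8+7.5\mu$ & $0.8+8.5\mu$ via $Y',J_2$
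\end{tabular}
\end{center}
Every gap is at least $\mu-O(\rho)$.
\end{proof}

\section{One round of pursuit}\label{sec:round}

For an option $o$, let $y_o(t)$ be the point $(t,0)$ of its twin room. By (E3), its distances to the gates of its unit are $\ell_1+t$ and $\ell_2-t$.

\begin{mydef}
The evader \emph{occupies} the position $(v,t)$ if he is within $3\rho$ of $X_v$ and, in that unit,
\[
d(e,Z_1^*)\ge\ell_1+t\qquad\text{and}\qquad d(e,Z_2^*)\ge\ell_2-t.
\]
\end{mydef}

For example, an evader at a point $(t,z)$ of the main room, within $O(\eps)$ of its center, occupies $(v,t)$.

Let $w$ be a successor of $o$, and let $x$ be within $O(\eps)$ of $X_w$. A path from $y_o(t)$ to $x$ passes through $N$ or $S$. If it passes through both, its length is at least $1.1-O(\mu)$. So Lemma \ref{lem:routes}, (N2) and (E2) give
\begin{equation}\label{eq:main}
d(y_o(t),x)=1+\chi_o+\min\left\{\begin{array}{l}
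g_U(t)+f_U(x),\\
g_D(t)+f_D(x),\\
g_D(t)+f_L(x)-(1+c)s_-+O(\nu),\\
g_D(t)+f_R(x)+(1-c)s_++O(\nu)
\end{array}\right\},
\end{equation}
where $s_\pm$ belong to $w$. The first two entries have no error term. Similarly, if $v\to w$ is a root move and $e$ is within $O(\eps)$ of $X_v$, then (E1) gives
\begin{equation}\label{eq:reach}
d(e,x)=1+f_U(e)+f_U(x),
\end{equation}
where each $f_U$ refers to the room of its argument.

We first show that the evader can make every exact move.

\begin{lemma}\label{lem:exact}
Suppose that option $o$ allows an exact move from $(v,t)$ to $(w,s)$. Then
\[
d(\Lambda_v(t),\Lambda_w(s))\le1<d(y_o(t),\Lambda_w(s)).
\]
\end{lemma}

\begin{proof}
Unless $o$ is a root, the first inequality follows from \eqref{eq:levels}, using the route through $N$.

If $o$ is linear, then $cs=-c't\neq 0$. The first two entries of \eqref{eq:main} are positive by strict convexity. The last two exceed $(1+c)(s-s_-)-O(\nu)$ and $(1-c)(s_+-s)-O(\nu)$. These are positive, since both differences are at least a constant times $\eps^2$.

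If $o$ is a reset, every entry is at least $-|t|-|s|\ge-\eps/8$, while $\chi_o=\eps$.

If $o$ is a root, then $t<0$ and $s^2=2\rho|t|/5$. By \eqref{eq:froot}, $f_U(s,0)=|t|/5+O(t^2)$. We have
\[
\tfrac{11}{61}<\tfrac15<\tfrac9{41}.
\]
The right inequality makes \eqref{eq:reach} less than 1, and the left one makes the first entry of \eqref{eq:main} positive. The other entries are positive because $g_D(t)>0$ and $0<s\le\eps/16$.
\end{proof}

Next we show that he can do nothing that the scale game forbids. In the next two lemmas, the implied constants do not depend on $C$, provided that $m$ is large in terms of $C$. We then fix $C$ larger than these constants and the one in Lemma \ref{lem:evict}.

\begin{lemma}[Landing Lemma]\label{lem:land}
Suppose that the evader occupies $(v,t)$ and the pursuer is at $y=y_o(t)$, where $o$ is an option at $v$. If the evader moves to an uncovered point $x$, then $x$ is within $O(\eps)$ of $X_w$ for some successor $w$ of $o$.
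\end{lemma}

\begin{proof}
The pursuer covers the core of $v$ by (F1), and he covers the corridor $NS$. He is at least as close as the evader to both gates, to $J_1$ and $J_2$, and to $S$. The evader cannot reach $H_1$ through $N$. Hence the evader's shortest path passes through $N$ and ends in another unit $w$, at distance at most $0.5+O(\mu)$ from $N$.

If $w$ is a choice node, this path could pass through its gate $Z_1^*$. But the routes through $N$ and through $S$ give, respectively,
\begin{align*}
d(e,Z_1^*)&\ge\varphi_v+0.1+3\mu-O(\rho),\\
d(y,Z_1^*)&\le(\varphi_o-0.4)+(0.1-5\mu)+(0.4+4\mu)+O(\rho).
\end{align*}
By \eqref{eq:levels}, the pursuer would be closer. So $x$ lies in the core of $w$ or near $Y_w$. Since $d(y,S)=0.1+O(\mu)$, fact (F2) places $x$ in the main room of $w$ or in one of its four corridors.

If $x$ is in the room, the direct and side routes give
\[
d(N,x)+d(S,x)\le1.4+E(x)+O(\eps).
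\]
If $x$ is in the corridor at a port $V$, the same bound holds with $E(V)$ in place of $E(x)$. Indeed, moving along this corridor shortens one of the two routes at unit rate, and lengthens the other at most at unit rate. (For $V\ne U$, note that $f_V$ attains the minimum in $E(V)$, by the triangle inequality.)

By (N1) and \eqref{eq:g}, we have $d(y,N)+d(y,S)\le0.6+O(\eps)$. The paths from $y$ to $x$ through $N$ and through $S$ are both longer than 1. Adding their lengths shows that the relevant value of $E$ is at least $-O(\eps)$. By Lemma \ref{lem:peak}, $x$ is in the room and $|x|=O(\eps)$.

The same two paths now have lengths $1+\varphi_w-\varphi_o$ and $1+\varphi_o-\varphi_w$, up to $O(\eps+|t|)$. Distinct addresses differ by a positive constant, so $\varphi_w=\varphi_o$.
\end{proof}

\begin{lemma}\label{lem:legal}
In Lemma \ref{lem:land}, write $x=(s,z)$. If $o$ is a root, assume also that the evader started at a point $(t,z_0)$ of the main room with $z_0=O(t^2)$. Then $(w,s)$ is a legal answer to $o$ in the scale game. If $o$ is linear, then $z=O(s^2)$.
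\end{lemma}

\begin{proof}
We know that $|x|=O(\eps)$, which is all that a reset requires. In the other cases $\chi_o=0$, so all four entries of \eqref{eq:main} are positive.

Let $o$ be linear. By \eqref{eq:g} and \eqref{eq:f}, the first two entries give
\[
|c't+cs|+\tfrac{40}{41}z=O(t^2+|x|^2).
\]
Since $x$ is small, it follows that $|x|=O(|t|)$. If $t=0$, then $x=O$ and the first entry vanishes, which is impossible. So $t\neq0$, $s=-(c'/c)t+O(t^2)$ and $z=O(s^2)$. The last two entries now give
\[
s_--O(s^2+\nu)\le s\le s_++O(s^2+\nu).
\]
For a test, $|s_+|$ is at least a constant times $\eps^2$, while $\nu=\eps^3$ and $s=O(\eps)$. Thus $s$ is negative and lies in $[s_-,s_+]$ up to a factor $1+O(\eps)$. As $\frac18<\frac15$, the test condition holds.

Let $o$ be a root. The first entry of \eqref{eq:main} and the bound $d(e,x)\le 1$ in \eqref{eq:reach} give
\[
-c't-O(t^2)<f_U(x)\le-ct+O(t^2).
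\]
Since $c'<c$, this forces $t<0$. If $s\leq 0$ we are done, so let $s>0$. By \eqref{eq:froot}, $f_U(x)\le s^2/(2\rho)$, and hence $s^2\ge0.35\rho|t|$. The second entry gives $f_D(x)>-c'|t|-O(t^2)$. Using \eqref{eq:froot} again,
\[
\frac{3s^2}{8\rho}\,(1+O(\eps))=f_U(x)-f_D(x)\le(c+c')|t|+O(t^2).
\]
As $c+c'<0.4$, we obtain $s^2\le1.1\rho|t|$. Since $\kappa=0.4\rho$, the ratio $s^2/(\kappa|t|)$ lies in $[\frac14,4]$.
\end{proof}

\section{The two strategies}\label{sec:strategies}

The pipes serve both players. They keep the evader safe for as long as the pursuer declines to play the scale game. They also allow the pursuer to drive the evader into that game from any starting point.

\begin{lemma}\label{lem:loop}
Let $|t|\le\eps/16$ and $\theta\in t+\mathbb Z$, and consider the loop $\Lambda$ of a node $v$. Suppose that a point $y\neq\Lambda(\theta)$ covers $\Lambda(\theta-1)$, $\Lambda(\theta)$ and $\Lambda(\theta+1)$. Then $\Lambda(\theta)=\Lambda(t)$, and $y=y_o(t)$ for an option $o$ at $v$.
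\end{lemma}

\begin{proof}
Two shortest paths through $y$ form a path $\Pi$ from $\Lambda(\theta-1)$ to $\Lambda(\theta+1)$, each half of which has length at most 1.

First let $\Lambda(\theta)=\Lambda(t)$. The coarse graph shows that $\Pi$ follows the loop to one gate and follows it again from the other gate. By Lemma \ref{lem:routes} and (E3), $\Pi$ has length exactly 2 and uses a track between the gates. Its midpoint $y$ is the point $(t,0)$ on that track, as required.

Otherwise $\Lambda(\theta)$ is within $|t|$ of station $k$ of a pipe, with junction $H$. In all three cases, $y$ covers a point within $|t|$ of station 2. In the coarse graph, the unit ball about station 2 consists of the depths $[1,3]$ and the spokes at depths $1.5$ and $2.5$. Within this ball:
\begin{itemize}
\item only station 1 and $H$ cover $X$;
\item only station 2 and $H$ cover both stations 1 and 3;
\item only station 3 and $H$ cover station 3 of the other pipe.
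\end{itemize}
So $y$ is near station $k$ or near $H$. The coarse shortest paths from these two points to the ends of $\Pi$ use only the loop and the spokes of $H$. Hence, apart from retracing its steps, $\Pi$ uses only this pipe and the rooms and corridors along the loop.

Within this part of the network, both feet of bypass $j$ are at distance $1-r_j+\eps+O(\nu)$ from $H$ along that bypass. Along the loop, they are at least $r_j-O(\nu)$ from every point with an integer parameter. If $\Pi$ visited $H$, its length would therefore be at least $2(1+\eps-|t|)-O(\nu)>2$.

So $\Pi$ avoids $H$. Each bypass is strictly longer than the arc between its feet, and $\Lambda$ crosses each room in a straight segment. Thus $\Pi$ has length at least 2, with equality only if it is the arc of $\Lambda$ through $\Lambda(\theta)$. Then $y=\Lambda(\theta)$, a contradiction.
\end{proof}

\begin{lemma}[Eviction Lemma]\label{lem:evict}
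Starting at $S$, the pursuer can force one of the following within a bounded number of rounds. Either he captures the evader, or the evader occupies a position $(v,t)$ with $t=O(\eps)$ while the pursuer, who is to move, is within $0.6$ of $Y_v$.
\end{lemma}

\begin{proof}
We assume throughout that the evader chooses uncovered points. By (F1), he starts in a pipe, say pipe $i$ of node $v$. Write $H=H_i$. Since $d(e,S)>1$, his distances to $Z_i$, $Y$ and $H$ are at least $0.5$, $0.9$ and $0.4$, up to $O(\mu)$. These are the exits of the pipe, so $d(e,N)\ge0.6-O(\mu)$.

\emph{The pursuer moves to $Y$.} He covers the core. He is closer than the evader to $N$, $S$, $J_1$, $J_2$ and the other gate. So the evader remains in the pipe. After his move we have $d(e,Y)>1$, and hence $d(e,Z_i^*)>1-\ell_i$.

\emph{The pursuer moves to $H$.} He covers the bypasses and their connections to $H$. His distance to the point of depth $k+u$, for $|u|\le r_k$, is at most $1+\eps-|u|+O(\nu)$. The rest of the pipe is within $0.1+O(\mu)$ of a foot. So he covers the whole pipe, except for points within $2\eps$ of a station. He is also closer than the evader to the exits $J_i$ and $H$. Thus the evader either moves to within $2\eps$ of a station, or leaves through the gate $Z_i^*$.

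\emph{The pursuer pushes toward the gate.} Suppose that the evader is at depth $k+u$, where $u=O(\eps)$, and that the pursuer is near $H$. The pursuer moves to a point of bypass $k$ at distance $r_k-u-\eps+O(\nu)$ from the deeper foot. This point is also near $H$.

The bypass and its arc form a cycle of length $4r_k+2\eps+O(\nu)\le 2-\eps$, and the pursuer covers it together with its junctions. He is closer than the evader to the deeper foot. He is only $3\eps+O(\nu)$ farther than the evader from the shallower foot. So the evader must pass through the shallower foot, to a point at distance at least $1-4\eps$ from his present one. Following a spoke would leave him near $H$, where he is covered. Therefore he arrives at depth $k-1+O(\eps)$ if $k>1$, and he leaves through the gate if $k=1$.

\emph{The evader leaves through the gate.} This happens after at most three pushes. Whichever stage it happens in, just beforehand the pursuer is near $H$, and
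\[
d(p,Z_i^*)\le1-\ell_i+O(\eps),\qquad d(e,Z_i^*)\ge1-\ell_i-O(\eps).
\]
The destination $x$ is reachable and uncovered, so $d(Z_i^*,x)=\ell_i+O(\eps)$. In the coarse graph, $x$ is then $X$, or $Y$, or a point $0.3$ beyond $N$. The last case arises only for pipe 1 of a choice node. Since $d(H,Y)=0.5$ and $d(H_1,N)=0.6$ in that graph, the last two cases are covered.

So $x$ is near $X$. It lies at distance $\rho+O(\eps)$ beyond the port $L$ or $R$, and hence within $3\rho$ of $X$. Choose $t=O(\eps)$ so that the inequality for $Z_i^*$ in the definition of occupying is an equality. The other inequality follows from $d(Z_1^*,Z_2^*)=\ell_1+\ell_2$. Thus the evader occupies $(v,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a Turing machine, compute a sufficiently large $m$ such that it halts if and only if $\cM$ halts on $m$. Construct $G_m$ and apply Lemma \ref{lem:thick}. The number $h$ of obstacles does not depend on $m$. It remains to find the winner in $G_m$.

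Suppose that $\cM$ halts on $m$. Take $\mathcal W$ from Lemma \ref{lem:scale}(a), and let
\[
A=\{\Lambda_v(t+k): (v,t)\in\mathcal W,\ 0\le k\le6\}.
\]
Let $x=\Lambda_v(t+k)\in A$ and $y\ne x$. If $y$ fails to cover one of the three points $x$ and $\Lambda_v(t+k\pm1)$, take that point as $x'$. Otherwise Lemma \ref{lem:loop} gives $k=0$ and $y=y_o(t)$. The option $o$ allows an exact move to some $(w,s)\in\mathcal W$, and by Lemma \ref{lem:exact} we may take $x'=\Lambda_w(s)$. So the evader wins by Lemma \ref{lem:stiff}.

Suppose that $\cM$ does not halt on $m$. The pursuer begins with Lemma \ref{lem:evict}. From then on, whenever the evader occupies $(v,t)$, the pursuer selects an option $o$ at $v$ and moves to $y_o(t)$. These moves are possible, since any two twin rooms are within $0.2+O(\mu)$ of each other. By Lemma \ref{lem:land}, an evader who avoids capture moves to a point $(s,z)$ in the main room of a successor $w$, and so occupies $(w,s)$.

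The pursuer selects his first option arbitrarily. A node with a root option can be entered only by a flip. So from the second option onward, the extra hypothesis of Lemma \ref{lem:legal} is supplied by its last assertion, applied to the preceding round. The evader's answers are then legal moves of the scale game. The pursuer follows the strategy of Lemma \ref{lem:scale}(b). After finitely many rounds the evader has no legal answer, and so he has no uncovered destination. He is captured on the next move.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:re}]
By Theorem \ref{thm:main}, an enumeration of the rational one-pursuer-win environments would enumerate the Turing machines that do not halt. An algorithm for the least number of pursuers would provide such an enumeration.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
A shortest path in $P$ bends only at vertices. So for rational $P$, the relation $d(x,y)\le1$ is effectively definable over the ordered field of real numbers. For each $T$, the statement that the pursuer can force capture within $T$ rounds is therefore a first-order sentence, and it is decidable by Tarski's theorem \cite{tarski}. If it is false, the evader has a strategy that survives $T$ rounds.

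Hence the rational environments for which the statement holds for some $T$ are recursively enumerable. They are all one-pursuer-win, and by Corollary \ref{cor:re} they cannot include every rational one-pursuer-win environment.
\end{proof}

\section{Conclusion}\label{sec:conc}

A perimeter test decides the one-pursuer game with one obstacle \cite{leapfrog}, and no algorithm decides it with $h$ obstacles. Our value of $h$ comes from a universal machine, and we have not tried to estimate it. It would be interesting to know whether the problem is decidable for two obstacles, and how few obstacles allow an unbounded capture time.

Our construction depends on exact equalities between lengths, on nonconvex obstacles, and on features far below the step length. It leaves open the case of convex obstacles, and the case of unit minimum feature size suggested in \cite{leapfrog}. It also leaves open the recognition of two-pursuer-win environments. A second pursuer could help to trap the evader inside a single pipe, so that problem would require a different construction.

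\end{document}
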